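\documentclass[useAMS,usenatbib]{mn2e}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{bm}
\newcommand{\FAP}{{\rm FAP}}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent\emph{#1.} }{\hfill$\square$\par\smallskip}

\title[Reality of multiple frequencies]{Identifying multiple sinusoids in sparse, randomly
timed data.\\ An asymptotically exact criterion for the reality of the frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}


\maketitle

\begin{abstract}
We ask which of the frequencies extracted from a sparse time series can be trusted. The data
are a fixed sum of sinusoids in white Gaussian noise, observed at $N$ independent random times
with a bounded density. The amplitudes are fixed, the frequencies are drawn uniformly from a
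range of $W$ resolution cells, and $N\to\infty$ with $\log W/\log N\to\infty$.

We modify the multi-frequency periodogram so that a component left out of the fit remains in
the model with a random phase at each observation. The resulting rule needs only an upper bound
on the number of components. With probability tending to one, it reports no false frequency, and
it reports every true frequency that any given competing method finds, even a method allowed
$\exp(N^{1/4})$ guesses. We obtain the asymptotic distribution of the reported set, including
the transition zones. The ordinary $n$-frequency periodogram finds all $n$ components exactly
when $2^n-1$ explicit likelihood inequalities hold, up to an event of vanishing probability.

The known protocol of $2^n-1$ false alarm tests does not certify the frequencies. For every $n$
and any equal amplitudes there is an interval of $\log W/N$ in which all these tests are passed,
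with exponentially small false alarm probabilities, while every fitted frequency is false.

The proofs rest on an entropy inequality that removes all combination frequencies from the
problem. It uses the evenness of the cosine, and the criterion fails for a sawtooth waveform.
\end{abstract}

\section{Introduction}
A radial velocity or photometric survey may provide only a few dozen measurements of a star,
in which several periods are sought among many thousands of resolution cells. Irregular timing
makes this possible, because it lifts the usual Nyquist restriction \citep[e.g.][]{Pelt09}.
But the number of trial frequency tuples is then so large that a wrong tuple may fit the signal
itself, and not just the noise.

The natural tool for such data is the least-squares fit of several sinusoids at once
\citep{Foster95}. \citet{Baluev13} derived an approximation to the false alarm probability
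($\FAP$) of this multi-frequency periodogram. He argued that to establish the existence of
\emph{each} of $n$ fitted components one must apply $2^n-1$ tests, one for every proper subset of
them. His conclusions are conditional on the adopted tuple: its competition with unrelated tuples
is explicitly set aside. The recent implementation by \citet{ScargleWagner26} does not treat
significance, and the criterion of \citet{Hara22}, which does address the location of a period,
is Bayesian. The penalized fits of \citet{KavalierisHannan94} and \citet{NadlerKontorovich11}
estimate the number of sinusoids in evenly spaced data, where the number of cells is only of
order $N$.

Here we answer the question behind the $2^n-1$ tests, for randomly timed data and generic
frequencies in a wide range. We determine which components can be identified from a given
dataset, and we give a rule that asymptotically returns these components and nothing else.

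The closest earlier results come from information theory. \citet{JinKimRao11} related the
recovery of a sparse vector to a multiple-access channel and found the sharp threshold, a minimum
over subsets, attained by matrices with independent Gaussian entries. \citet{ScarlettCevher17}
treated more general independent designs. \citet{MotahariKhandani11} described the largest
decodable subset of users with independent Gaussian codebooks. Sampled sinusoids are not
independent in this sense, because the phases at $f_1$ and $f_2$ determine the phase at
$f_1-f_2$. They resemble a linear code shared by all users. For such codes over finite fields,
\citet{Lim19} classified the errors by linear relations and obtained a constraint for every
subspace; their region can be smaller than the one defined by subsets. We use the same
classification on a torus, and prove that for sinusoids the infinitely many extra constraints
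are all redundant, with a uniform margin. That margin lets us go beyond a threshold, to a
statement about the dataset at hand. The changes of measure and the normal approximation that we
use are standard in coding theory \citep{Polyanskiy10}.

Section~\ref{sec_def} defines the model and the new periodogram, and Section~\ref{sec_res}
states the two theorems. Section~\ref{sec_ent} proves the entropy inequality, and
Section~\ref{sec_lev} bounds the heights of the false peaks. The theorems are proved in
Sections~\ref{sec_proof} and~\ref{sec_fap}. In Section~\ref{sec_sens} we discuss the number of
observations needed, and in Section~\ref{sec_ex} we show that the waveform matters.

\section{Periodogram with a dephased background}
\label{sec_def}
We take the time span as the unit of time, so a resolution cell has unit width. Write
$[n]=\{1,\ldots,n\}$, $\T=\R/\Z$, and for $S\subset[n]$ and $\bm\theta\in\T^n$ put
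\begin{equation}
p_S(\bm\theta)=\sum_{j\in S}K_j\cos2\pi\theta_j,\qquad \mu_S(t)=p_S(\bm\theta(t)),
\end{equation}
where $\bm\theta(t)=\bm ft+\bm\lambda$. We omit the subscript when $S=[n]$. The data are
\begin{equation}
x_i=\mu(t_i)+\sigma\xi_i,\qquad i=1,\ldots,N,
\end{equation}
with standard Gaussian $\xi_i$. We assume the following.
\begin{enumerate}
\item[(A1)] The number $n\geq0$, the amplitudes $K_j>0$ and $\sigma>0$ are fixed. The phases
$\lambda_j$ are arbitrary and non-random. A fixed bound $\bar n\geq\max(n,1)$ is known.
\item[(A2)] The times $t_i$ have a common density $\rho\leq\kappa$ on $[0,1]$, with $\kappa$
fixed.
\item[(A3)] The frequencies $f_j$ are uniform in a known closed interval $F\subset[0,\infty)$ of
length $W$, and $w=\log W$ satisfies $w/\log N\to\infty$.
\end{enumerate}
All $t_i$, $\xi_i$ and $f_j$ are independent. The density $\rho$, the range $F$ and the phases may
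change with $N$. Thus (A2) admits any pattern of daily and seasonal gaps with a duty cycle of at
least $1/\kappa$. The abbreviation `w.h.p.' means `with probability tending to one as
$N\to\infty$'. The positive constants $c$ and $C$ depend only on the fixed quantities and may
change from line to line.

A trial signal of order $m$ is
\begin{equation}
\nu(t)=\sum_{l=1}^m A_l\cos2\pi f_l't+B_l\sin2\pi f_l't,\qquad \bm f'\in F^m.
\label{trial}
\end{equation}
The ordinary multi-frequency periodogram $z(\bm f')$ is half of the largest decrease of
$\chi^2(\nu)=\sum(x_i-\nu(t_i))^2/\sigma^2$ attainable at the frequencies $\bm f'$. Its
coefficients are unrestricted, so its supremum may not be attained. By its \emph{top} we mean any
measurable choice of $\bm f'\in F^n$ at which $z$ is within $1$ of the supremum.

We call a sinusoid \emph{dephased} if its phase is drawn anew, uniformly, at each observation.
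Let $g$ be the density of
\begin{equation}
s\xi+\sum_{l=1}^{\bar n}D_l\cos2\pi u_l,
\label{backg}
\end{equation}
where $\xi$ is standard Gaussian and the $u_l$ are uniform on $\T$, all independent. A
\emph{model} of order $m$ is a pair $(\nu,g)$. It has the density and the log-likelihood
\begin{equation}
r(y|t)=g(y-\nu(t)),\qquad L(r)=\sum_{i=1}^N\log r(x_i|t_i).
\end{equation}
Define the periodogram $\zeta_m(\bm f')$ as the maximum of $L(r)$ over
$|A_l|,|B_l|,|D_l|\leq N$ and $1/N\leq s\leq N$. The \emph{selected list} is a tuple $\bm f'$ that
maximizes
\begin{equation}
\zeta_m(\bm f')-m\,(\log W+\log^2N)
\label{rule}
\end{equation}
over $0\leq m\leq\bar n$ and $\bm f'\in F^m$. The penalty is of the description-length type
\citep{Rissanen78}. The rule uses only the data, $F$ and $\bar n$.

\section{Statistical issues coming from rival frequency tuples}
\label{sec_res}
A component that we fail to locate is still present in the data. Let $g_S$ be the density of
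$\sigma\xi+\sum_{j\notin S}K_j\cos2\pi u_j$, and let $h(S)=-\int g_S\log g_S$ be its entropy. Put
\begin{align}
L(S)&=\sum_{i=1}^N\log g_S(x_i-\mu_S(t_i)),\nonumber\\
\Psi(S)&=L(S)-|S|\,w.
\end{align}
Let $S_*$ maximize $\Psi$ over $S\subset[n]$, with ties broken arbitrarily, and let
$\Psi_*=\Psi(S_*)$. The random set $S_*$ is defined through the unknown true signal. Our main
result says that it is the set of identifiable components, and that~(\ref{rule}) recovers it from
the data.

We say that a list of numbers \emph{finds} $f_j$ if one of its entries is within $1$ of $f_j$.
Let $\bm\Theta$ be uniform on $\T^n$ and $Y=p(\bm\Theta)+\sigma\xi$. Let $(G_S)$ be a centred
Gaussian vector with the same covariances as the variables $\log g_S(Y-p_S(\bm\Theta))$.

\begin{theorem}
\label{th_main}
Assume (A1)--(A3).
\begin{enumerate}
\item W.h.p.\ the selected list has exactly $|S_*|$ entries, one within $CN^{-1/2}\log N$ of each
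$f_j$ with $j\in S_*$.
\item Let any method produce from the data a list of at most $\exp(N^{1/4})$ numbers. It may know
$n$, $\sigma$, $\rho$, the amplitudes and the phases. W.h.p.\ it finds no $f_j$ with
$j\notin S_*$.
\item For $n\geq1$, w.h.p.\ the top of the ordinary $n$-frequency periodogram finds all $n$
frequencies if and only if $S_*=[n]$.
\item For every $S$, the probability that $S_*=S$ differs by $o(1)$ from the probability that $S$
maximizes
\begin{equation}
\sqrt N\,G_S-Nh(S)-|S|\log W.
\end{equation}
\end{enumerate}
\end{theorem}

The theorem holds for every growth of $W$ allowed by (A3), including the transition zones, where
$S_*$ stays random in the limit. Apart from ties, $S_*=[n]$ means that
\begin{equation}
L([n])-L(S)>(n-|S|)\log W\quad\mbox{for all }S\neq[n].
\label{tests}
\end{equation}
These $2^n-1$ inequalities are indexed like the tests of \citet{Baluev13}. The difference is in
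the null hypotheses, where the components outside $S$ are dephased rather than absent.

This difference cannot be neglected. For $n\geq1$ put
\begin{equation}
R_0=\min_{S\neq[n]}\frac{h(S)-h([n])}{n-|S|}>0.
\label{R0}
\end{equation}
By Theorem~\ref{th_main}, if $w/N\to R$, then all the frequencies can be found for $R<R_0$ and
cannot be found for $R>R_0$.

In Baluev's protocol, $k$ of the $n$ fitted components are removed and the others are refitted.
This gives $\chi^2_{\rm null}$ in place of $\chi^2_{\rm full}$. The test statistic is
$z=(\chi^2_{\rm null}-\chi^2_{\rm full})/2$ or, for unknown $\sigma$,
$z=(N/2-O(1))\log(\chi^2_{\rm null}/\chi^2_{\rm full})$. Its $\FAP$ is estimated as
\begin{equation}
c_k\,(T_{\rm eff}W)^k\,e^{-z}z^{3k/2-1},
\label{fap}
\end{equation}
where $c_k$ depends only on $k$ and the effective span satisfies $T_{\rm eff}\leq\sqrt\pi$.

\begin{theorem}
\label{th_fap}
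Assume (A1)--(A3) and $n\geq1$. There is $\varepsilon>0$ such that, if $\log W=RN$ with a fixed
$R\in(R_0,R_0+\varepsilon)$, then w.h.p.\ the following holds. The top of the ordinary
$n$-frequency periodogram misses a true frequency, but all $2^n-1$ estimates~(\ref{fap}) are below
$e^{-cN}$, even when the null fits are optimized over the whole range. If the amplitudes $K_j$ are
equal, the top finds none of the true frequencies.
\end{theorem}

This does not contradict~(\ref{fap}) as a false alarm probability, since the rejected hypotheses
of fewer components are indeed wrong. What fails is the step from their rejection to the reality
of the fitted frequencies.

In Sections~\ref{sec_ent}--\ref{sec_fap} we rescale the data so that $\sigma=1$, and $\varphi$
denotes the standard Gaussian density.

\section{Entropy of the combination phases}
\label{sec_ent}
Consider first two components. A wrong pair of frequencies can have the right difference
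$f_1-f_2$. It then reproduces the beat envelope, so it fits better than an unrelated pair,
although neither of its frequencies is true. The same applies to any integer combination of the
$f_j$. We have to show that such pairs never win.

Call a subspace $\Lambda\subset\R^n$ \emph{rational} if it is spanned by integer vectors. Let
$\T_\Lambda$ be the image of $\Lambda^\perp$ in $\T^n$. It is a subtorus, and the Fourier
coefficients of its Haar probability measure $d\bm u$ form the indicator of $\Lambda\cap\Z^n$.
Define
\begin{align}
q_\Lambda(y|\bm\theta)&=\int_{\T_\Lambda}\varphi(y-p(\bm\theta+\bm u))\,d\bm u,\nonumber\\
h(\Lambda)&=-\E\log q_\Lambda(Y|\bm\Theta).
\end{align}
So $q_\Lambda$ is the density of $Y$ given the phases $\bm a\cdot\bm\Theta$,
$\bm a\in\Lambda\cap\Z^n$. For a coordinate subspace $\Lambda=\R^S$ we have
$q_\Lambda=g_S(y-p_S)$ and $h(\Lambda)=h(S)$. The ratio $q_\Lambda/\varphi(y)$ is an average of
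translates of $e^{yp-p^2/2}$. Hence, uniformly in $\Lambda$,
\begin{equation}
|\log(q_\Lambda/\varphi)|\leq C(1+|y|),\qquad |\partial(q_\Lambda/\varphi)|\leq Ce^{C|y|}
\label{smooth}
\end{equation}
for every derivative $\partial$ in $(y,\bm\theta)$ of order at most $\bar n+1$.

We regard the $q_\Lambda$ as densities on $\R\times\T^n$ and write $D$ for the Kullback--Leibler
divergence. If $\Lambda_1\subset\Lambda_2$, then
$h(\Lambda_1)-h(\Lambda_2)=D(q_{\Lambda_2}\|q_{\Lambda_1})\geq0$. For any two rational subspaces
put $\Lambda^+=\Lambda+\Lambda'$ and $\Lambda^-=\Lambda\cap\Lambda'$. The average of
$q_{\Lambda'}$ over $\T_\Lambda$ is $q_{\Lambda^-}$, so
$\tilde q=q_\Lambda q_{\Lambda'}/q_{\Lambda^-}$ is a probability density. It is invariant under
$\T_{\Lambda^+}$, and therefore
\begin{equation}
h(\Lambda)+h(\Lambda')-h(\Lambda^+)-h(\Lambda^-)=D(q_{\Lambda^+}\|\tilde q)\geq0.
\label{submod}
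\end{equation}

For $n=2$, take the lines spanned by $(1,-1)$ and $(1,1)$. They have the same entropy, because
the cosine is even. By~(\ref{submod}) this entropy is at least $(h(\emptyset)+h([2]))/2$. So the
beat phase, which costs one frequency, gives at most half of the gain from both phases. The next
lemma is the general and strict form of this remark. The use of submodularity to make an extremal
subspace inherit a symmetry is familiar from canonical filtrations \citep{HarderNarasimhan75}.

\begin{lemma}
\label{lem_ent}
There is $\gamma>0$ such that, for every real $R$ and every rational $\Lambda$ that is not a
coordinate subspace,
\begin{equation}
h(\Lambda)+R\dim\Lambda\geq\min_S\,[h(S)+R|S|]+\gamma.
\end{equation}
\end{lemma}

\begin{pf}
Fix $j$, and let $\Lambda'$ be the image of $\Lambda$ under the reflection of the $j$th
coordinate. Then $h(\Lambda')=h(\Lambda)$. We have $\Lambda'=\Lambda$ exactly when
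$\bm e_j\in\Lambda$ or $\bm e_j\perp\Lambda$. Suppose $\Lambda'\neq\Lambda$. Then
$\Lambda^+=\Lambda+\R\bm e_j$ and $\Lambda^-=\Lambda\cap\bm e_j^\perp$ have dimensions
$\dim\Lambda\pm1$. Put $\Delta(\Lambda)=2h(\Lambda)-h(\Lambda^+)-h(\Lambda^-)$.

\emph{Step 1: $\Delta(\Lambda)>0$.} Otherwise~(\ref{submod}) gives
\begin{equation}
\log q_{\Lambda^+}=\log q_\Lambda+\log q_{\Lambda'}-\log q_{\Lambda^-}
\label{equal}
\end{equation}
everywhere. Since $\bm e_j\notin\Lambda$, the space $\Lambda^\perp$ contains a vector
$\bm e_j+\bm v$ with $\bm v\perp\bm e_j$. Then $\bm e_j-\bm v\perp\Lambda'$. The product of the
derivatives in these two directions is $\partial_j^2-\partial_{\bm v}^2$, and it annihilates the
right side of~(\ref{equal}). The torus $\T_{\Lambda^+}$ does not move $\theta_j$, so
\begin{equation}
\log q_{\Lambda^+}=\ell(u,\bm\theta'),\qquad u=y-K_j\cos2\pi\theta_j,
\label{form}
\end{equation}
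where $\bm\theta'$ collects the other phases. We obtain
\[
4\pi^2\left(K_j^2\,\ell_{uu}\sin^22\pi\theta_j+K_j\,\ell_u\cos2\pi\theta_j\right)
=\partial_{\bm v}^2\ell .
\]
Comparing $\theta_j=0$ with $\theta_j=1/2$ at the same $(u,\bm\theta')$ gives $\ell_u\equiv0$.
This is impossible for a probability density in $y$.

\emph{Step 2: $\inf\Delta>0$.} Suppose $\Delta(\Lambda_k)\to0$ with $\Lambda_k'\neq\Lambda_k$.
Along a subsequence, the indicators of $\Lambda_k\cap\Z^n$ converge pointwise. The limit set is a
subgroup that contains $\bm a\in\Z^n$ whenever it contains a non-zero multiple of $\bm a$. So it
equals $\Lambda_\infty\cap\Z^n$ for a rational $\Lambda_\infty$. It is finitely generated, whence
$\Lambda_\infty\subset\Lambda_k$ for large $k$. The Haar measures converge weakly, so
$h(\Lambda_k)\to h(\Lambda_\infty)$ by~(\ref{smooth}) and dominated convergence.

If $\Lambda_\infty'\neq\Lambda_\infty$, the inclusions $\Lambda_\infty^\pm\subset\Lambda_k^\pm$
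give $\liminf\Delta(\Lambda_k)\geq\Delta(\Lambda_\infty)>0$. If $\Lambda_\infty'=\Lambda_\infty$,
then $\bm e_j\perp\Lambda_\infty$, because $\bm e_j\notin\Lambda_k$. In this case
$\Lambda_k^-\supset\Lambda_\infty$ and $\Lambda_k^+\supset\Lambda_\infty+\R\bm e_j$, so
\[
\liminf\Delta(\Lambda_k)\geq h(\Lambda_\infty)-h(\Lambda_\infty+\R\bm e_j).
\]
The right side is positive: $q_{\Lambda_\infty}$ does not depend on $\theta_j$, while the other
density has the form~(\ref{form}) and does. Both cases contradict the choice of $\Lambda_k$. Hence
$\Delta\geq2\gamma>0$, with one $\gamma$ for all $j$.

\emph{Step 3.} A subspace preserved by all $n$ reflections is a coordinate subspace. If some
reflection moves $\Lambda$, then replacing $\Lambda$ by one of $\Lambda^\pm$ lowers $h+R\dim$ by
at least $\gamma$. The new subspace is preserved by that reflection and by all those that
preserved $\Lambda$. After at most $n$ replacements we reach a coordinate subspace.
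\end{pf}

\section{Asymptotic levels of the false peaks}
\label{sec_lev}
Call a model of order $m\leq\bar n$ \emph{admissible} if
$|A_l|,|B_l|,|D_l|,s,1/s\leq N^{12\bar n}$. For large $N$ this covers the models
in~(\ref{rule}) after our rescaling. Let $\mathcal B$ be the event $\max|x_i|\leq\log N$. It holds
w.h.p.

Let $\hat\rho(u)=\int e^{2\pi iut}\rho(t)\,dt$ be the spectral window, and let $Q=N^{C_0}$, where
$C_0\geq1$ is fixed in Lemma~\ref{lem_lock}. By Plancherel's theorem, the alias set
\begin{equation}
\mathcal A=\{u:|\hat\rho(u)|>1/Q\}
\end{equation}
has measure at most $\kappa Q^2$. For a trial tuple $\bm f'\in F^m$, define its \emph{locked
subspace} $\Lambda(\bm f,\bm f')$ as the span of all $\bm a\in\Z^n$ such that
\begin{equation}
\bm a\cdot\bm f+\bm b\cdot\bm f'\in\mathcal A,\qquad |\bm a|,|\bm b|\leq Q,
\label{lock}
\end{equation}
for some $\bm b\in\Z^m$. Here $|\cdot|$ is the maximum norm. For a model $r$ with frequencies
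$\bm f'$ we also write $\Lambda(r)$. Let $\mathcal H$ be the family of subspaces spanned by
integer vectors of norm at most $Q$. It has at most $N^C$ members. The symbol $\E_t$ denotes
averaging over $t$ with the density $\rho$.

\begin{lemma}
\label{lem_lock}
For a sufficiently large $C_0$ and all large $N$, the following holds.
\begin{enumerate}
\item For every fixed $\bm f'$ and $\Lambda\in\mathcal H$,
\begin{equation}
\Prob\{\Lambda(\bm f,\bm f')=\Lambda\}\leq N^CW^{-\dim\Lambda}.
\label{count}
\end{equation}
\item Fix $\bm f$, an admissible model $r$, a measurable $\psi:\R\to[0,2]$ and
$\beta\in\{1/2,1\}$. With $\Lambda=\Lambda(r)$,
\begin{align}
&\E\left[\psi(x_1)\left(\frac{r(x_1|t_1)}{q_\Lambda(x_1|\bm\theta(t_1))}\right)^{\!\beta}
1_{|x_1|\leq\log N}\,\Big|\,\bm f\right]\nonumber\\
&\qquad\leq\E_t\!\int\psi\,r^\beta q_\Lambda^{1-\beta}\,dy+\frac1N.
\label{decouple}
\end{align}
\end{enumerate}
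\end{lemma}

\begin{pf}
(i) Let $d=\dim\Lambda$. The event requires~(\ref{lock}) for $d$ pairs $(\bm a_l,\bm b_l)$ with
independent $\bm a_l$. There are at most $N^C$ choices of these pairs. For each choice, take a
non-zero $d\times d$ minor of the matrix $(\bm a_l)$ and condition on the other $n-d$ frequencies.
The minor is an integer, so the probability is at most $(\kappa Q^2/W)^d$.

(ii) Fix $|y|\leq\log N$. Write $r(y|t)^\beta=U(\bm f't)$ with $U$ a function on $\T^m$, and put
\[
V(\bm\theta)=q_\Lambda^{-\beta}\,(q_{\R^n}-q_\Lambda).
\]
The derivatives of $U$ and $V$ up to order $\bar n+1$ are bounded by $N^{C_1}$, where $C_1$ does
not depend on $C_0$, $r$ or $\Lambda$. For $V$ this follows from~(\ref{smooth}). For $U$ it follows
because $g$ is a mixture of Gaussians with polynomially bounded parameters, so that $g\leq N^C$
and $|g^{(k)}|\leq N^Cg$ at the relevant arguments. The Fourier coefficients therefore satisfy
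$|\hat V(\bm a)|\leq CN^{C_1}(1+|\bm a|)^{-\bar n-1}$, and similarly for $\hat U$. Now
\[
|\E_t\,U(\bm f't)V(\bm\theta(t))|\leq\sum_{\bm a,\bm b}
|\hat V(\bm a)\,\hat U(\bm b)\,\hat\rho(\bm a\cdot\bm f+\bm b\cdot\bm f')|.
\]
The average of $V$ over each coset of $\T_\Lambda$ is zero, so $\hat V(\bm a)=0$ for
$\bm a\in\Lambda$. If $\bm a\notin\Lambda$ and $|\bm a|,|\bm b|\leq Q$, then $|\hat\rho|\leq1/Q$
by the definition of $\Lambda(r)$. These terms contribute at most $CN^{2C_1}/Q$, and so do the
terms with $|\bm a|>Q$ or $|\bm b|>Q$. Take $C_0=2C_1+2$, multiply by $\psi(y)$ and integrate over
$|y|\leq\log N$.
\end{pf}

We extend the score $\Psi$ to all rational subspaces by
\begin{align}
L(\Lambda)&=\sum_{i=1}^N\log q_\Lambda(x_i|\bm\theta(t_i)),\nonumber\\
\Psi(\Lambda)&=L(\Lambda)-w\dim\Lambda.
\end{align}
The score of $\Lambda$ controls all the models locked on $\Lambda$.

\begin{lemma}
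\label{lem_peak}
Let $M$ be a non-random finite measure, of total mass $|M|$, on the admissible models. Let
$\psi:\R\to[0,2]$ satisfy $\int\psi(y)r(y|t)\,dy\leq1$ for all $t$ and $M$-almost all $r$. Then
w.h.p., for all $\Lambda\in\mathcal H$,
\begin{equation}
\prod_{i=1}^N\psi(x_i)\int_{\Lambda(r)=\Lambda}e^{L(r)}\,dM(r)\leq N^C|M|\,e^{\Psi(\Lambda)}.
\label{peak}
\end{equation}
\end{lemma}

\begin{pf}
Multiply the left side by $1_{\mathcal B}\,e^{-L(\Lambda)}$. Given $\bm f$, the observations are
independent. By~(\ref{decouple}) with $\beta=1$, the conditional expectation of the product is at
most $(1+1/N)^NM\{r:\Lambda(r)=\Lambda\}$. By~(\ref{count}), its full expectation is at most
$N^C|M|W^{-\dim\Lambda}$. Apply Markov's inequality and a union bound over $\mathcal H$.
\end{pf}

For $|y|\leq\log N$ and $t\in[0,1]$, the derivatives of $\nu(t)$ and of $\log r(y|t)$ with respect
to all the model parameters are at most $N^C$. So there is a non-random net $\mathcal N_m$ of at
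most $N^CW^m$ admissible models of order $m$ with the following property. Each admissible model of
order $m$ has a neighbour in $\mathcal N_m$ whose signal differs by at most $1/N$ on $[0,1]$, and
whose log-likelihood differs by at most $1$ on $\mathcal B$. Lemma~\ref{lem_peak} with the counting
measure and $\psi=1$ gives, w.h.p.,
\begin{equation}
L(r)-mw\leq\Psi(\Lambda(r))+C\log N\quad\mbox{for all }r\in\mathcal N_m.
\label{level}
\end{equation}
It remains to compare the scores with each other.

\begin{lemma}
\label{lem_score}
W.h.p., for all $\Lambda_1,\Lambda_2\in\mathcal H$,
\begin{equation}
|L(\Lambda_1)-L(\Lambda_2)+N(h(\Lambda_1)-h(\Lambda_2))|\leq N^{2/3},
\label{lln}
\end{equation}
and
\begin{equation}
\Psi(\Lambda)\leq\Psi_*-N^{1/3}\quad\mbox{for all }\Lambda\in\mathcal H,\ \Lambda\neq\R^{S_*}.
\label{gap}
\end{equation}
Moreover, statement (iv) of Theorem~\ref{th_main} holds.
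\end{lemma}

\begin{pf}
By~(\ref{count}) with $m=0$ and by (A3), w.h.p.\ $\bm a\cdot\bm f\notin\mathcal A$ for all
$0<|\bm a|\leq Q$. Condition on such an $\bm f$. If a function $X$ on $\T^n$ has derivatives up to
order $n+1$ bounded by $C$, its Fourier series gives
\begin{equation}
|\E_tX(\bm\theta(t))-\E X(\bm\Theta)|\leq C/Q\leq C/N.
\label{equi}
\end{equation}

The difference $L(\Lambda_1)-L(\Lambda_2)$ is a sum of independent, identically distributed terms.
By~(\ref{smooth}) they are bounded by $C(1+|\xi_i|)$. Also by~(\ref{smooth}), the averages over
$\xi$ of these terms and of their pairwise products are functions to which~(\ref{equi}) applies.
So their means and covariances are within $C/N$ of those computed with uniform phases. The
sub-Gaussian tail bound shows that~(\ref{lln}) fails for a given pair with probability at most
$2\exp(-cN^{1/3})$. There are at most $N^C$ pairs, which proves~(\ref{lln}). With
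Lemma~\ref{lem_ent} for $R=w/N$, it gives $\Psi(\Lambda)\leq\Psi_*-\gamma N/2$ for every
non-coordinate $\Lambda\in\mathcal H$.

By the Lindeberg theorem, the variables
\[
N^{-1/2}\,[L(S)-L(S')+N(h(S)-h(S'))]
\]
converge jointly to $G_S-G_{S'}$, uniformly over the $\bm f$ considered. For $S\neq S'$ the limit
has positive variance. Indeed, otherwise the densities $g_S(y-p_S)$ and $g_{S'}(y-p_{S'})$ would be
proportional, hence equal, although their means differ. The limiting distribution functions are
thus continuous, and the convergence to them is uniform. This proves (iv). It also shows that
w.h.p.\ $|\Psi(S)-\Psi(S')|>N^{1/3}$ for all $S\neq S'$, which completes~(\ref{gap}).
\end{pf}

\section{Reality of the reported frequencies}
\label{sec_proof}
\subsection{Sums of exponentials}
Trial frequencies may be arbitrarily close to each other, so we need estimates that do not depend
on their separation. Let $\eta(t)=\sum_{l=1}^kc_le^{2\pi iu_lt}$, with real $u_l$ and
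$k\leq4\bar n$, and let $\|\cdot\|$ be the supremum norm on $[0,1]$. The Tur\'an--Nazarov
inequality \citep{Nazarov94} states that, for any $E\subset[0,1]$ of positive measure,
\begin{equation}
\|\eta\|\leq(C/|E|)^{k-1}\sup_E|\eta|,
\label{nazarov}
\end{equation}
with an absolute constant $C$.

We also need two elementary facts. First, for distinct $u_l$,
\begin{equation}
|c_l|\prod_{l'\neq l}\min(1,|u_l-u_{l'}|)\leq C\|\eta\|.
\label{coef}
\end{equation}
To see this, apply for each $l'\neq l$ the operator
$\eta(t)\mapsto\eta(t+\tau)-e^{2\pi iu_{l'}\tau}\eta(t)$ with
$1/\tau=2k\max(1,|u_l-u_{l'}|)$. It removes the term $l'$ and multiplies $c_l$ by a factor of
modulus at least $c\min(1,|u_l-u_{l'}|)$. The total shift is below $1$, so the result at $t=0$ is
at most $2^{k-1}\|\eta\|$.

Secondly, let $\tilde u_l$ be distinct and $|\tilde u_l-u_l|\leq\delta$, where $0<\delta\leq1$.
Then some sum $\tilde\eta$ with the frequencies $\tilde u_l$ satisfies
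\begin{equation}
\|\eta-\tilde\eta\|\leq C\delta\|\eta\|.
\label{shift}
\end{equation}
Frequency shifts of this kind were used by \citet{Chen16}. For the proof, perturb the $u_l$
arbitrarily little so that all $2k$ frequencies are distinct, and then move them one at a time.
Let $[\cdots]$ denote a divided difference of $u\mapsto e^{2\pi iut}$; those of order at most $k$
are bounded by $C$ on $[0,1]$. Let $\bm v$ list the other frequencies within $1$ of $u_l$, and put
$c'=c_l\prod(u_l-v_i)$. By~(\ref{coef}), $|c'|\leq C\|\eta\|$. Adding
\[
c'([\tilde u_l,\bm v]-[u_l,\bm v])=c'(\tilde u_l-u_l)[\tilde u_l,u_l,\bm v]
\]
to $\eta$ replaces the frequency $u_l$ by $\tilde u_l$, at the stated cost.

\subsection{The selected list}
\begin{lemma}
\label{lem_key}
W.h.p.\ every admissible model $r=(\nu,g)$ of order $m$ with
\begin{equation}
L(r)-m(w+\log^2N)\geq\Psi_*-|S_*|\log^2N-2
\label{near}
\end{equation}
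has $m=|S_*|$ and $\|\nu-\mu_{S_*}\|\leq2N^{-1/2}\log N$.
\end{lemma}

\begin{pf}
Replace $r$ by its neighbour in $\mathcal N_m$. It satisfies~(\ref{near}) with $3$ in place of
$2$. By~(\ref{level}),
\[
\Psi(\Lambda(r))\geq\Psi_*+(m-|S_*|)\log^2N-C\log N.
\]
By~(\ref{gap}), this forces $\Lambda(r)=\R^{S_*}$ and $m\leq|S_*|$.

Fix $S$. By~(\ref{count}), the expected number of $r\in\mathcal N_m$ with $\Lambda(r)=\R^S$ is at
most $N^CW^{m-|S|}$. For $m<|S|$ it tends to zero. So w.h.p.\ $m=|S_*|$, and then
$L(r)\geq L(S_*)-3$.

Put $\delta=N^{-1/2}\log N$. Given $\bm f$, consider $r\in\mathcal N_{|S|}$ with $\Lambda(r)=\R^S$
and $\|\nu-\mu_S\|\geq\delta$. By~(\ref{nazarov}) and $\rho\leq\kappa$, we have
$|\nu(t)-\mu_S(t)|\geq c\delta$ with $\rho$-probability at least $1/2$. Both $g$ and $g_S$ are
even, and $g_S$ is a fixed positive continuous density. So at such a $t$ the half-line
$y\leq\nu(t)$ has probability $1/2$ under $r$, while its probability under $q_{\R^S}$ differs from
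$1/2$ by at least $c\delta$. Two densities at total variation distance $d$ have Hellinger affinity
at most $1-d^2/2$. Hence
\[
\E_t\!\int\sqrt{r\,q_{\R^S}}\,dy\leq1-c\delta^2.
\]
Now~(\ref{decouple}) with $\beta=1/2$ and Markov's inequality give
\[
\Prob\{\mathcal B,\ L(r)\geq L(S)-3\mid\bm f\}\leq Ce^{-c\log^2N}.
\]
The expected number of these $r$ is at most $N^C$. So w.h.p.\ none of them reaches $L(S)-3$, for
any $S$. The net model therefore has $\|\nu-\mu_{S_*}\|<\delta$, and the original signal is within
$1/N$ of it.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th_main}(i)]
For large $N$ the model $(\mu_{S_*},g_{S_*})$ takes part in the maximization~(\ref{rule}). So the
maximizer satisfies~(\ref{near}), and Lemma~\ref{lem_key} applies.

W.h.p.\ the numbers $\pm f_j$ are more than $3$ apart. Apply~(\ref{coef}) to $\nu-\mu_{S_*}$ at
$f_j$, $j\in S_*$. Either $f_j$ is itself a fitted frequency, or its coefficient has modulus
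$K_j/2$. In both cases
\[
\prod_{l=1}^m\min(1,|f_j-f_l'|)\leq CN^{-1/2}\log N.
\]
So each such $f_j$ has a fitted frequency at a distance below $1$. Since $m=|S_*|$, it has exactly
one, and the product equals that distance.
\end{pf}

\subsection{Other methods}
\begin{pf}[Proof of Theorem~\ref{th_main}(ii)]
Fix $S$ and $j\notin S$. Put $S_1=S\cup\{j\}$ and $J=[n]\setminus S_1$. Let $Z$ be the conditional
density of the data given the times and the frequencies in $S_1$, evaluated at the observed data.

The residuals $x_i-\mu_{S_1}(t_i)$ form a dataset of our type with the components $J$. For this
dataset $Z=\int e^{L(r)}dM$, where the models have the true amplitudes, phases and noise, and $M$
is the uniform probability measure on their frequencies. Apply Lemmas~\ref{lem_peak}
and~\ref{lem_score} to it and sum over $\mathcal H$. W.h.p.
\begin{align*}
\log Z&\leq\max_{J'\subset J}\,[L(S_1\cup J')-|J'|w]+C\log N\\
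&=\max_{J'\subset J}\Psi(S_1\cup J')+(|S|+1)w+C\log N.
\end{align*}
By~(\ref{gap}), outside an event of vanishing probability, $S_*=S$ therefore implies the event
\[
\mathcal E=\{Z\leq W\exp(L(S)-N^{1/3}/2)\}.
\]

Let $\Prob'$ be the law under which the times and the frequencies in $S_1$ are unchanged, but the
data have the conditional density $e^{L(S)}$. Under $\Prob'$, the frequency $f_j$ is independent of
the times and the data. So the method finds it with probability at most $2\exp(N^{1/4})/W$. On
these variables $d\Prob/d\Prob'=Ze^{-L(S)}$, and $\mathcal E$ depends only on them. Hence
\[
\Prob\{\mathcal E,\ f_j\mbox{ is found}\}\leq2\exp(N^{1/4}-N^{1/3}/2)\to0.
\]
It remains to sum over $S$ and $j$.
\end{pf}

\subsection{The ordinary periodogram}
Least-squares fits can have arbitrarily large coefficients. The next lemma reduces them to
admissible ones.

\begin{lemma}
\label{lem_amp}
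Let $n\geq1$ and $w=O(N)$. W.h.p.\ every trial signal $\nu$ of order $m\leq n$ with
$\max|\nu(t_i)|\leq N$ satisfies $\|\nu-\tilde\nu\|\leq CN^{-3}$ for some trial signal $\tilde\nu$
of order $m$ with coefficients at most $N^{12n}$.
\end{lemma}

\begin{pf}
Consider the positive multiples of $N^{-6}$ in $F$. Each choice of $m$ distinct ones gives a space
of trial signals of dimension $2m$. Take an $N^{-2}$-net of its unit sphere in the norm
$\|\cdot\|$. In total there are at most $N^CW^n$ net points $\eta$. By~(\ref{nazarov}), each of them
satisfies $\max|\eta(t_i)|\leq4N^{-2}$ with probability at most $(CN^{-1/n})^N$. Since $w=O(N)$,
w.h.p.\ this happens for none. Then $\max|\eta(t_i)|\geq3N^{-2}\|\eta\|$ on all these spaces.

By~(\ref{shift}), after taking the real part, any $\nu$ is within $CN^{-6}\|\nu\|$ of some
$\tilde\nu$ in one of the spaces. It follows that $\|\nu\|\leq N^2\max|\nu(t_i)|\leq N^3$.
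By~(\ref{coef}), the coefficients of $\tilde\nu$ are at most $CN^{3+6(2n-1)}\leq N^{12n}$.
\end{pf}

On $\mathcal B$, this replacement changes $\chi^2$ by $O(1/N)$.

\begin{pf}[Proof of Theorem~\ref{th_main}(iii)]
If $S_*\neq[n]$, the top misses a frequency by (ii). If $w>(R_0+1)N$, then $S_*\neq[n]$ w.h.p.\
by~(\ref{lln}). So we may assume $w=O(N)$ and $S_*=[n]$.

The fit $\nu$ at the top has $\chi^2(\nu)\leq\chi^2(\mu)+2$, so w.h.p.\ $\max|\nu(t_i)|\leq N$.
Lemma~\ref{lem_amp} gives an admissible model $r=(\tilde\nu,\varphi)$ with $L(r)\geq L([n])-2$. By
Lemma~\ref{lem_key}, $\|\nu-\mu\|\leq3N^{-1/2}\log N$. The frequencies are then matched as in the
proof of (i).
\end{pf}

\section{Significance tests passed by false frequencies}
\label{sec_fap}
To prove Theorem~\ref{th_fap}, we show that fits with fewer than $n$ sinusoids remain poor
slightly above the threshold $R_0$. The margin comes from the tails: a poor fit with Gaussian
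residuals predicts heavier tails than the data have.

\begin{pf}[Proof of Theorem~\ref{th_fap}]
Since $R>R_0$, (\ref{lln}) gives $S_*\neq[n]$ w.h.p. The top then misses a frequency by
Theorem~\ref{th_main}(ii). If the amplitudes are equal, $h(S)$ depends only on $|S|$, and it is
concave in $|S|$ by~(\ref{submod}). Hence $R_0=(h(\emptyset)-h([n]))/n$ and
\[
h(S)+R|S|\geq h(\emptyset)+(R-R_0)|S|.
\]
So $S_*=\emptyset$ w.h.p., and no true frequency is found.

We now bound the test statistics. Fix $1\leq k\leq n$, and put $m=n-k$ and $s=e^{kR_0}>1$. Since
$|Y|\leq|\xi|+\sum K_j$, there is $y_0$ with
\[
\Prob\{|Y|\leq y_0\}>\alpha:=\Prob\{s|\xi|\leq y_0\}.
\]
Put $\psi(y)=1+\tau(1_{|y|\leq y_0}-\alpha)$. For a small $\tau\in(0,1)$ we have
$b:=\E\log\psi(Y)>0$. Choose $\varepsilon$ so that $n\varepsilon<\frac12\log(1+b)$ for every $k$.

Consider the models $r=(\nu,g)$ of order $m$ with $g$ Gaussian of variance $s^2$. Shifting $g$ can
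only lower the mass of $[-y_0,y_0]$, so $\int\psi r\,dy\leq1$. By~(\ref{equi}) and the law of large
numbers, $\sum\log\psi(x_i)=Nb+o(N)$ w.h.p. Apply Lemma~\ref{lem_peak} to a net of these models,
and use Lemmas~\ref{lem_score} and~\ref{lem_amp}. W.h.p., for every $\nu$ of order $m$ with
$\max|\nu(t_i)|\leq N$,
\[
L(r)+Nb-mw\leq\Psi_*+o(N).
\]
By~(\ref{lln}) and~(\ref{R0}),
\[
\Psi_*\leq L([n])-nw+n\varepsilon N+o(N).
\]
Also $\chi^2(\mu)=N+o(N)$, so
\[
L(r)-L([n])=-kR_0N-\frac{\chi^2(\nu)}{2s^2}+\frac N2+o(N).
\]
Together with $R>R_0$ and $2n\varepsilon<b$, these three relations give
\[
\chi^2(\nu)\geq Ns^2(1+2b-2n\varepsilon-o(1))\geq Ns^2(1+b).
\]
On $\mathcal B$ the last bound is trivial if $\max|\nu(t_i)|>N$. So it holds for every null fit of
order $m$.

On the other hand, $\chi^2_{\rm full}\leq N+o(N)$. Since $u-1\geq\log u$, both versions of the
statistic satisfy
\[
z\geq\frac N2\log[s^2(1+b)]-o(N)\geq kw+cN.
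\]
The expression~(\ref{fap}) decreases in $z$ in this range, so it is below $e^{-cN}$ with a smaller
$c$.
\end{pf}

\section{Identification sensitivity}
\label{sec_sens}
By Theorem~\ref{th_main}, the number of randomly timed observations needed to identify all the
components is asymptotically $R_0^{-1}\log W$. The entropies in~(\ref{R0}) are those of
one-dimensional densities, and they have simple bounds. Put
$P=\sum_{j\notin S}K_j^2/(2\sigma^2)$. The entropy of $K\cos2\pi u$ is $\log(\pi K/2)$. The entropy
power inequality and the Gaussian maximum of the entropy \citep{CoverThomas06} therefore give
\begin{equation}
\frac12\log\left(1+\frac{\pi P}{4e}\right)\leq h(S)-h([n])\leq\frac12\log(1+P).
\end{equation}
The upper bound is the quantity that enters the threshold of \citet{JinKimRao11}. It is not
attained for $S\neq[n]$, because $g_S$ is not Gaussian.

No schedule fixed in advance can lower the required number of observations, if the phases
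$\lambda_j$ are uniformly random. Let the $t_i$ be arbitrary, let $W>2n$, and let a list of $n$
numbers find all the frequencies with probability $\pi_0$. Compare the true law with the one in
which the components outside $S$ are dephased. The divergence between them is $N(h(S)-h([n]))$,
because each $\bm\theta(t_i)$ is uniform. Under the second law, the success probability is at most
$(2n/W)^{n-|S|}$. The data processing inequality gives the Fano-type bound
\begin{equation}
\pi_0\leq\frac{N(h(S)-h([n]))+\log2}{(n-|S|)\log(W/2n)},\qquad S\neq[n].
\end{equation}
Hence $\pi_0\to1$ requires $N\geq(1-o(1))R_0^{-1}\log W$.

\section{A double-frequency counterexample}
\label{sec_ex}
One might expect a criterion based on subsets to hold for any periodic waveform. It does not.
Replace the two cosines by sawtooth waves,
\begin{equation}
p(\bm\theta)=K(\{\theta_1\}+\{\theta_2\}-1),
\end{equation}
where $\{\cdot\}$ is the fractional part. The number $R_0$ defined by~(\ref{R0}) tends to infinity
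with $K/\sigma$.

Suppose, however, that we are told $f_1+f_2$ and both phases. Each noiseless value $\mu(t_i)$ is
then one of two known numbers, so there are at most $2^N$ possible noiseless datasets. Given
$f_1+f_2$, the frequency $f_1$ is uniform on an interval whose inverse length has mean $2/W$. A list
of two numbers therefore finds $f_1$ with probability at most $2^{N+3}/W$, at any noise level. For
large $K/\sigma$ and $\log W=RN$ with $\log2<R<R_0$, the subset criterion predicts success, yet
every method fails. The obstruction is the combination phase $\theta_1+\theta_2$. For sinusoids,
Lemma~\ref{lem_ent} excludes all obstructions of this kind.

\section{Conclusions}
Under (A1)--(A3), the components that can be identified from a sparse time series are those in
the subset that maximizes $L(S)-|S|\log W$. The rule~(\ref{rule}) asymptotically returns this
subset without knowing the number of components, their amplitudes or the noise level. Baluev's
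count of $2^n-1$ conditions reappears in~(\ref{tests}), and no conditions on combination
frequencies have to be added. But the omitted components must be treated as dephased. Tests that
treat them as absent can all be passed by an entirely false tuple.

These results are asymptotic, and we have not measured their accuracy at a finite $N$. They
concern a fixed number of strictly sinusoidal components in white Gaussian noise. Assumption (A3)
gives no weight to resonant true frequencies, such as those of a $2\!:\!1$ planetary pair. The
rule~(\ref{rule}) requires a global search, for which we offer no fast algorithm. Finally,
Section~\ref{sec_ex} shows that asymmetric waveforms, such as eccentric Keplerian curves, need a
separate analysis of their combination phases.

\end{document}
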